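# THE LABEL COMPLEXITY OF CONFORMAL ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A conformal predictor need not commit to one route through a bank of source experts, and committing can waste most of its target labels. We determine how many labels split conformal prediction needs, in the worst case, to compete with the best of $2^d$ valid procedures that each use $n$ labels, at the same coverage level. The data are i.i.d. from an arbitrary law with known input marginal. We fix a coverage level of at least $1/2$ and a size ratio above one, and measure the method's expected set size outside an event of fixed small probability. If the candidates are valid under exchangeability, the answer is $\Theta(n+d\sqrt n)$, whereas selecting a single route can require $\Omega(nd)$. If they are valid only for i.i.d. data, the answer is $\Theta(n^{5/4}(\log n)^{1/4}+d\sqrt{n\log n})$. The optimal method calibrates a random union of candidate sets. It needs no density, margin, stability, or source-target assumption, but its training is not computationally efficient.

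## 1 INTRODUCTION

Conformal transfer methods usually select a route on one target sample and calibrate it on another. Selection is expensive, because a loss of coverage of order $n^{-1/2}$ can change the calibrated set size by a large factor. Comparing $2^d$ routes to that precision takes about $nd$ labels. The RouteCP paper (Anonymous, 2026) proves an oracle inequality for this design under density, margin, and curvature conditions. Its bound concerns the predictor before certification and retains optimization and surrogate errors. We ask *how many target labels the deployed predictor needs to be nearly as small as the best valid route, without such conditions.*

Split conformal prediction is valid for any frozen score (Vovk et al., 2005). Selection among scores has been studied by Yang and Kuchibhotla (2025) and Liang et al. (2024), whose near-optimal width guarantees use regularity conditions. Distribution-free volume guarantees compare with sets whose coverage exceeds the target by $\varepsilon$, and use about $d/\varepsilon^2$ labels for a class of dimension $d$ (Scott and Nowak, 2006; Gao et al., 2025; Srinivas, 2025). Every symmetric procedure valid under exchangeability is a full conformal predictor (Vovk et al., 2005; Tibshirani et al., 2026). Such a procedure can have poor coverage given its training sample (Bian and Barber, 2023), although stability prevents this (Liang and Barber, 2023) and bagging provides stability (Soloff et al., 2024). Vovk (2025) compares conformal and i.i.d.-valid predictors while allowing a loss in significance level. These works do not determine the label cost of matching a family of valid procedures at an unchanged level.

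Our method takes a random union twice. The first union combines runs of one candidate on random subsamples. We show that validity alone forces this union to *overcover*, by order $n^{-1/2}$ in the exchangeable case. The second union combines different candidates and loses only order $d/m$ in coverage when learned from $m$ labels. This second step adapts a known mechanism: abstention or a second probe gives fast rates without a margin condition (Neu and Zhivotovskiy, 2020; Bousquet and Zhivotovskiy, 2021; Bhaskara et al., 2023). The surplus pays for the loss once $m$ is of order $d\sqrt n$.

We obtain three results, all for i.i.d. data with known input marginal and outside an event of small probability. First, for $2^d$ fixed sets, allowing a factor $1+\eta$ in size reduces the label cost from $d/\varepsilon^2$ to $1/\varepsilon^2+d/(\eta\varepsilon)$. Second, against valid procedures the slack $\varepsilon$ disappears, and we find the exact order of the label cost under both notions of validity. Under exchangeable validity, $2^{\sqrt n}$ routes cost the same order of labels as one. Third, single-route selection can require $nd$ labels for any fixed size ratio. Proofs are in the appendix.

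## 2 VALID PROCEDURES AND LOCAL ROUTES

Observations $Z=(X,Y)$ are i.i.d. from a law $P$ on $\mathcal Z=\mathcal X\times[L]$, and $\alpha\in(0,1/2]$ is fixed. We write $Pf=\int f\,dP$. Source data are held fixed. The marginal $P_X$ is known and is used only to compute set sizes; Appendix A.3 replaces it by unlabeled inputs.

A *soft set* $\phi:\mathcal Z\to[0,1]$ gives the probability that a random prediction set at $x$ contains $y$. Its error and size are
$$\operatorname{err}(\phi)=P(1-\phi),\qquad |\phi|=\mathbb E\sum_{y=1}^L\phi(X,y).$$

An *$n$-label procedure* $A$ measurably maps $S\in\mathcal Z^n$ to a soft set $A_S$. Its risk is $\mathcal R_P(A)=\mathbb E|A_S|$. It is *i.i.d.-valid* if $\mathbb E\operatorname{err}(A_S)\le\alpha$ for every law on $\mathcal Z$. It is *exchangeably valid* if it misses $Z_{n+1}$ with probability at most $\alpha$ whenever $Z_1,\dots,Z_{n+1}$ are exchangeable.

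Averaging over orderings of $S$ preserves risk and validity, so we take $A$ symmetric. Exchangeable validity, applied to a random ordering of fixed points $(z_i)_{i\in I}$ with $|I|=n+1$, gives
$$\sum_{i\in I}\{1-A_{I\setminus i}(z_i)-\alpha\}\le0.\tag{2.1}$$

We are given candidates $A_1,\dots,A_H$ with $H\le2^d$. For example, a local route assigns $q$ of $M$ source experts to each of $J$ input cells, so one may take $d=\lceil Jq\log_2(eM/q)\rceil$. Each route defines a candidate that fits and calibrates on $n$ labels in any valid way. A target-only procedure may also be a candidate.

A *firewall method* is a split conformal method. It builds a score $V(x,y,\omega)$ from $P_X$ and part of its labels, where $\omega$ is a seed drawn independently for each observation. On the remaining $m$ labels, with $m$ fixed in advance, it takes the $\lceil(m+1)(1-\alpha)\rceil$th smallest score $\hat q$, or $+\infty$ if this rank exceeds $m$. It outputs $\{y:V(x,y,\omega)\le\hat q\}$, whose soft set we call $\hat\phi$. Its risk outside a failure event is
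$$\mathcal R_P^\delta=\inf\{\mathbb E[|\hat\phi|\mathbf 1_E]:\Pr(E)\ge1-\delta\}.$$
Thus $\mathbb E|\hat\phi|\le\mathcal R_P^\delta+\delta L$.

A *single-route method* is a firewall method that chooses its score from a given list. To a set $B\subseteq\mathcal Z$ we associate the score $V_B=\omega\mathbf 1\{(x,y)\notin B\}$, with $\omega$ uniform on $(0,1)$.

## 3 UNION ROUTING

Draw one random set and, with probability $\eta\in(0,1]$, add an independent copy. An inclusion probability $a$ becomes
$$\Phi_\eta(a)=a+\eta a(1-a)\ \le\ \Psi_\eta(a):=\min\{1,(1+\eta)a\}.$$
Size therefore grows by a factor of at most $1+\eta$, and coverage grows wherever the two draws can disagree.

Write $\langle\cdot\rangle$ for the average over all $n$-element subsamples $S$ of a sample, as in bagging (Breiman, 1996). For weights $w$, write $\phi_w=\sum_jw_j\phi_j$. For a sample $D$ of size $m$, let
$$\mathsf M_D(v)=\min_{j:|\phi_j|\le v}\frac1m\sum_{z\in D}\{1-\phi_j(z)\},\qquad v\in\{|\phi_1|,\dots,|\phi_H|\}.$$

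**Algorithm 1** Union routing: bagging, weighting, and calibration

**Require:** Candidates; independent samples $D_0,\dots,D_3$, the last three of size $m$; parameters $\alpha,\eta,\varepsilon$.

1. On $D_0$, set $\phi_j=\Phi_\eta(\langle A_{j,S}\rangle)$. For candidates that are only i.i.d.-valid, use $\Psi_\eta$ instead.
2. Let $\hat v$ be the smallest $v$ with $\mathsf M_{D_1}(v)\le\alpha-7\varepsilon/8$, or the largest $v$ if none qualifies.
3. On $D_2=(Z_1,\dots,Z_m)$, set $w_{i,j}\propto\mathbf 1\{|\phi_j|\le\hat v\}\exp\{\eta\sum_{k<i}\phi_j(Z_k)\}$ and $\bar w=m^{-1}\sum_iw_i$.
4. At each input, draw $j\sim\bar w$ and then a set from $\phi_j$. With probability $\eta$, add an independent such set. Call the result $\Gamma(x,\omega)$.
5. Freeze the score $\mathbf 1\{y\notin\Gamma(x,\omega)\}$ and calibrate it on $D_3$.

Step 3 is exponential weighting (Littlestone and Warmuth, 1994).

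## 4 THEORETICAL PROPERTIES

All results use the setting of Section 2. We begin with fixed sets, for which Step 1 is omitted.

**Theorem 4.1.** *Let $\phi_1,\dots,\phi_H$ be fixed soft sets, $0<\varepsilon<\alpha$, $\eta\in(0,1]$, and $\delta\in(0,1)$. Suppose some $\phi_j$ has error at most $\alpha-\varepsilon$, and let $s_\varepsilon$ be the smallest size among such sets. If*
$$m\ge\max\left\{\frac{32\log(5/\delta)}{\varepsilon^2},\ \frac{8\log H}{\eta\varepsilon}\right\},$$
*then with probability at least $1-\delta$, Steps 2–5 give $\operatorname{err}(\hat\phi)\le\alpha$ and $|\hat\phi|\le(1+\eta)s_\varepsilon$.*

The size of the class no longer multiplies $\varepsilon^{-2}$. This extends to infinite classes.

**Corollary 4.2.** *Consider a class of subsets of $\mathcal Z$ with VC dimension $d\ge1$, under the usual measurability conditions. Suppose some member has error at most $\alpha-\varepsilon$, and let $s_\varepsilon$ be the infimum of the sizes of such members. If $\varepsilon\le\eta$, then for any prescribed $\zeta>0$, a firewall method with*
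$$O\left(\frac{\log(2/\delta)}{\varepsilon^2}+\frac{d\log(1/\varepsilon)}{\eta\varepsilon}\right)$$
*labels has $|\hat\phi|\le(1+\eta)s_\varepsilon+\zeta$ with probability at least $1-\delta$.*

The main oracle inequality has no coverage slack.

**Theorem 4.3.** *Let $A_1,\dots,A_H$ be $n$-label procedures with $H\le2^d$, and let $\eta\in(0,1]$, $\delta\in(0,1)$. In each case below, Algorithm 1 can be run with $N$ labels so that, for every $P$,*
$$\mathcal R_P^\delta\le(1+\eta)^2\min_j\mathcal R_P(A_j),\qquad \Pr\{\operatorname{err}(\hat\phi)\le\alpha\}\ge1-\delta.$$

*(a) For exchangeably valid candidates, $N\le C_\alpha\eta^{-2}\{n\log(2/\delta)+d\sqrt n\}$.*

*(b) For i.i.d.-valid candidates and $n\ge n_0(\alpha,\eta,\delta)$,*
$$N\le C_{\alpha,\eta,\delta}\{n^{5/4}(\log n)^{1/4}+d\sqrt{n\log n}\}.$$

The bound concerns the calibrated predictor that is deployed. Including a target-only candidate bounds negative transfer relative to that $n$-label baseline. Taking $\delta=\eta/(2L)$ in (a) bounds the ordinary expected size by $(1+\eta)^2\min_j\mathcal R_P(A_j)+\eta$.

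Both rates are optimal. Fix $\Lambda>1$. Let $N_{\rm ex}(n,d)$ be the least $N$ with the following property: on every space $\mathcal Z$, every family of at most $2^d$ exchangeably valid $n$-label procedures admits a firewall method with at most $N$ labels such that
$$\mathcal R_P^\delta\le\Lambda\min_j\mathcal R_P(A_j)\quad\text{for all }P.\tag{4.1}$$
Define $N_{\rm iid}(n,d)$ in the same way for i.i.d.-valid families.

**Theorem 4.4.** *Fix $\alpha\in(0,1/2]$, $\Lambda>1$, and $\delta\in(0,1/10]$. For all sufficiently large $n$ and all integers $d\ge0$,*
$$N_{\rm ex}(n,d)\asymp n+d\sqrt n,\qquad N_{\rm iid}(n,d)\asymp n^{5/4}(\log n)^{1/4}+d\sqrt{n\log n},$$
*with constants depending only on $\alpha,\Lambda,\delta$. If ordinary expected size replaces $\mathcal R_P^\delta$ in (4.1), the lower bound $n+d\sqrt n$ holds for every method with marginal coverage $1-\alpha$. The lower bound $n^{5/4}(\log n)^{1/4}$ against i.i.d.-valid candidates then holds for every exchangeably valid method.*

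Thus even full conformal prediction can need polynomially more labels than an i.i.d.-valid procedure at the same level. The next result separates unions from selection.

**Theorem 4.5.** *Fix $\alpha,\Lambda,\delta$ as in Theorem 4.4. There is $c>0$ such that the following hold for all sufficiently large $d$, $n$, and $1/\varepsilon$.*

*(a) There are $2^d$ fixed scores such that, if $A_j$ calibrates the $j$th score on $n$ labels, every single-route method satisfying (4.1) uses at least $cnd$ labels.*

*(b) In the worst case over $2^d$ fixed sets $B_j$, a firewall method guaranteeing $\mathcal R_P^\delta\le\Lambda s_\varepsilon$ needs $cd/\varepsilon$ labels. A single-route method using the scores $V_{B_j}$ needs $cd/\varepsilon^2$.*

At $d=\lceil\sqrt n\rceil$, selection can need order $n^{3/2}$ labels, while union routing needs order $n$.

**Proposition 4.6.** *Suppose $D_3$ and the test observation are exchangeable given Steps 1–4. Then Algorithm 1 has marginal coverage at least $1-\alpha$, whatever the candidates. When Step 1 uses $\Phi_\eta$, a prediction needs at most four candidate runs and at most $(1+\eta)^2$ on average. All runs are chosen before any is evaluated.*

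## 5 CONCLUDING REMARKS

Validity forces a small coverage surplus, and unions allow that surplus to pay for a large routing class. The results are theoretical, and we report no experiments. Training enumerates candidates and subsamples, the output is randomized, and coverage is not conditional on the input. The lower bounds use label spaces that grow with $n$ or $1/\varepsilon$, and an exponentially large one for the exponent $5/4$. Efficient training for structured routers and sharp rates for a fixed label space are not settled here.

## APPENDIX

## A THEORETICAL DETAILS AND PROOFS

### A.1 COVERAGE SURPLUS AND AUXILIARY BOUNDS

We use the Hoeffding, Azuma, and McDiarmid inequalities, together with three standard facts. Let $k$ be a symmetric function of $n$ observations, and let $\langle k\rangle$ be its subsample average over $N$ i.i.d. observations with law $Q$.

**(F1)** The statistic $\langle k\rangle$ is an average, over permutations, of means of $\lfloor N/n\rfloor$ independent copies of $k$ (Hoeffding, 1963). By Jensen's inequality, exponential moment bounds for convex functions of such means also hold for $\langle k\rangle$.

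**(F2)** In the Hoeffding (1948) decomposition, subsample averaging multiplies the variance at order $j$ by $\binom nj/\binom Nj\le(n/N)^j$. Hence
$$\operatorname{Var}\langle k\rangle\le\frac nN\,n\operatorname{Var}\mathbb E[k\mid Z_1]+\frac{n^2}{N^2}\operatorname{Var}k.$$

**(F3)** If $0\le k\le2$, $\mathbb Ek\ge1/n$, and $u(z)=\mathbb E[k\mid Z_1=z]/\mathbb Ek$, then
$$n\,Q(u\log u-u+1)\le\log(2n).$$
Indeed, the law with density $k/\mathbb Ek$ has relative entropy at most $\log(2n)$ from $Q^n$. This dominates the sum of the relative entropies of its marginals.

Write $r_S=1-A_S$. The next two lemmas turn validity into a coverage surplus.

**Lemma A.1.** *Let $A$ be exchangeably valid and $N\ge C_\alpha n\log(2/\delta)/\eta^2$. With probability at least $1-\delta$,*
$$\operatorname{err}\{\Phi_\eta(\langle A_S\rangle)\}\le\alpha-c_\alpha\eta/\sqrt n.$$

*Proof.* Put $\bar r=\langle r_S\rangle$, $\bar e=P\bar r$, and $G=P\{\bar r(1-\bar r)\}$. The error to be bounded equals $\bar e-\eta G$. Define
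$$f(z)=\mathbb Er_S(z),\qquad F(S)=\sum_{i\in S}\{f(Z_i)-Pf\},\qquad b=1+2\sqrt{n/\alpha},\qquad\lambda=\frac\eta{6b}.$$
Let $W(x)=1+\lambda\max\{-b,\min(x,b)\}$, so that $|W-1|\le\eta/6$. Set
$$h_S(z)=W\{F(S)+f(z)\}\{r_S(z)-\alpha\}.$$

For $i\notin S$, the positive weight $W\{F(S)+f(Z_i)\}$ depends only on $I=S\cup\{i\}$. Multiplying (2.1) by this weight and summing over $I$ gives
$$\Big\langle\frac1{N-n}\sum_{i\notin S}h_S(Z_i)\Big\rangle\le0.$$
Given the points in $S$, the remaining points are i.i.d., and $|h_S|\le2$. Apply Hoeffding's lemma for each $S$ and then Jensen's inequality over $S$, as in Blum et al. (1999). This yields
$$\Pr\{\langle Ph_S\rangle>\xi\}\le e^{-(N-n)\xi^2/8}.$$

Let $K=\lfloor N/n\rfloor$ and $\pi=\langle\mathbf 1\{|F(S)|>b-1\}\rangle$. Chebyshev's inequality gives $\mathbb E\pi\le\alpha/16$, and (F1) gives $\Pr(\pi>\alpha/16+t)\le e^{-2Kt^2}$.

The $L_1(P)$ distance from $f$ to a mean of $K$ independent copies of $r_S$ has expectation at most $1/(2\sqrt K)$ and bounded differences $1/K$. By (F1),
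$$\Pr\{P|\bar r-f|>1/(2\sqrt K)+t\}\le e^{-2Kt^2}.$$
For large enough $C_\alpha$, with probability at least $1-\delta$ we therefore have
$$\langle Ph_S\rangle\le\lambda\alpha/8,\qquad\pi\le\alpha/8,\qquad P|\bar r-f|\le\alpha/8.\tag{A.1}$$

We now bound $\langle Ph_S\rangle$ from below. Since $|W(F+f)-W(F)-\lambda f|\le\lambda\mathbf 1\{|F|>b-1\}$,
$$\langle Ph_S\rangle\ge\langle W(F)(Pr_S-\alpha)\rangle+\lambda P\{f(\bar r-\alpha)\}-\lambda\pi.$$
Because $r_S\in[0,1]$, we have $\langle|r_S-\bar r|\rangle\le2\bar r(1-\bar r)$. The first term is thus at least $\langle W(F)\rangle(\bar e-\alpha)-\eta G/3$. Since $P\bar r^2=\bar e-G$,
$$P\{f(\bar r-\alpha)\}\ge(1-\alpha)\bar e-G-P|\bar r-f|.$$

Put $\kappa=\langle W(F)\rangle+\lambda(1-\alpha)\in[5/6,4/3]$. Combining these bounds with (A.1), $\lambda\le\eta/6$, and $\alpha(1-\alpha)\ge\alpha/2$ gives
$$\kappa(\bar e-\alpha)\le\eta G/2-\lambda\alpha/8.$$
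Hence $\bar e-\eta G\le\alpha-3\lambda\alpha/32$. □

An i.i.d.-valid procedure need not satisfy (2.1). It may owe its validity to rare samples on which it overcovers, so we must show that the subsamples contain enough of them.

**Lemma A.2.** *Fix $\alpha,\eta,\delta$. There are $C,c,n_0>0$ such that, if $A$ is i.i.d.-valid, $n\ge n_0$, and $N\ge Cn(n\log n)^{1/4}$, then with probability at least $1-\delta$,*
$$\operatorname{err}\{\Psi_\eta(\langle A_S\rangle)\}\le\alpha-c/\sqrt{n\log n}.$$

*Proof.* All asymptotic bounds below are uniform in $A$ and $P$. Put $K=N/n$ and $\tau=\eta/40$. Define
$$f=\mathbf 1\{\mathbb Er_S>1/2\},\qquad b(S)=P\{(1-f)r_S\},\qquad\ell(S)=P\{f(1-r_S)\}.$$
Then $Pr_S=Pf+b-\ell$, and $g:=b+\ell=P|r_S-f|$ lies in $[0,1]$.

*Step 1: remove influential points.* We construct a set $\mathcal Z_0$ with $nP(\mathcal Z_0^c)=O(1/\log n)$ such that, for $Q=P(\cdot\mid\mathcal Z_0)$ and $\gamma=\mathbb E_Qg$,
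$$\gamma\le1/n\quad\text{or}\quad\mathbb E_Q[g\mid Z_1]\le4\gamma\log^3n\ \text{ a.s.}\tag{A.2}$$

Start from $Q_0=P$ and write $\gamma_j=\mathbb E_{Q_j}g$. Stop if $\gamma_j\le1/n$. Otherwise let
$$R_j=\{z:\mathbb E_{Q_j}[g\mid Z_1=z]>\gamma_j\log^3n\},\qquad Q_{j+1}=Q_j(\cdot\mid R_j^c).$$
Since $u\log u-u+1\ge u$ for $u\ge e^2$, (F3) gives $nQ_j(R_j)\le\log(2n)/\log^3n$. For large $n$, the density of $Q_{j+1}^{n-1}$ with respect to $Q_j^{n-1}$ is therefore at most $2$. It follows that $\mathbb E_{Q_{j+1}}[g\mid Z_1]\le2\gamma_j\log^3n$ almost surely.

If $\gamma_{j+1}\ge\gamma_j/2$, stop with $Q=Q_{j+1}$. Otherwise the mean has halved and we continue. There are $O(\log n)$ stages, which proves the claim.

*Step 2: concentrate the subsample averages.* With probability $1-o(1)$, at least $N/2$ observations lie in $\mathcal Z_0$. Given their indices, they are i.i.d. from $Q$. Let $\langle\cdot\rangle'$ average over their $n$-element subsamples.

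Suppose $\gamma>1/n$, and let $k$ be $g$ or $g+b$. Then $\gamma\le\mathbb E_Qk\le2\gamma$ and $\operatorname{Var}k\le4\gamma$. By (A.2), the function $u$ in (F3) is at most $8\log^3n$. The inequality
$$(u-1)^2\le2\max(u,1)(u\log u-u+1)$$
and (F3) give $n\operatorname{Var}\mathbb E_Q[k\mid Z_1]=O(\gamma^2\log^4n)$. By (F2) and Chebyshev's inequality, with probability at least $1-\delta/2$,
$$\Xi:=|\langle b\rangle'-\mathbb E_Qb|+|\langle\ell\rangle'-\mathbb E_Q\ell|\le C_\delta\Big(\frac{\gamma\log^2n}{\sqrt K}+\frac{\sqrt\gamma}K\Big).$$
If $\gamma\le1/n$, Markov's inequality instead gives $\Xi=O(1/n)$ with the same probability. Since $\log^2n/\sqrt K\to0$, in both cases
$$\Xi\le\tau\gamma+\frac{C'_\delta}{\tau K^2}+O(1/n).\tag{A.3}$$

*Step 3: use validity at a nearby law.* Put
$$\theta=Qf,\qquad\mu=\theta+\mathbb E_Q(b-\ell),\qquad\lambda=\frac{\tau}{4\sqrt{n\log n}}.$$
Let $d\tilde Q=\{1+\lambda(f-\theta)\}\,dQ$ and $W=d\tilde Q^n/dQ^n$. Then
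$$\log W=\lambda\sum_i\{f(Z_i)-\theta\}+O(n\lambda^2).$$
Hoeffding's inequality gives $|W-1|\le\tau$ outside an event of $Q^n$-probability $2n^{-2}$. Also $\mathbb E_Q(W-1)^2\le(1+\lambda^2)^n-1\le1$. By Cauchy–Schwarz,
$$\mathbb E_Q|W-1|g\le\tau\gamma+2/n.$$

The total variation distance between $P$ and $Q$ is $o(1/n)$. Thus, for every $S$,
$$\tilde Qr_S\ge\theta+\lambda\theta(1-\theta)+b-\ell-\lambda g-O(1/n).$$
Integrating against $\tilde Q^n$ and using validity at $\tilde Q$ gives
$$\mu-2\tau\gamma\le\alpha-\lambda\theta(1-\theta)+O(1/n).\tag{A.4}$$

For large $n$ this implies
$$\mu-3\tau\gamma\le\alpha-\lambda\alpha/10.\tag{A.5}$$
To check this, note that $|\mu-\theta|\le\gamma$ and consider four cases.

- If $\gamma\ge\alpha/8$, the additional $\tau\gamma$ suffices.
- If $\theta\in[\alpha/2,3/4]$, then $\theta(1-\theta)\ge\alpha/8$.
- If $\gamma<\alpha/8$ and $\theta<\alpha/2$, then $\mu\le5\alpha/8$.
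- If $\gamma<\alpha/8$ and $\theta>3/4$, the left side of (A.4) exceeds $9/16$, which is impossible.

*Step 4: inflate.* The expected fraction of subsamples meeting $\mathcal Z_0^c$ is $o(1)$. With probability $1-o(1)$ this fraction is at most $\eta/4$, and then
$$\Psi_\eta(\langle A_S\rangle)\ge\Psi_{\eta/2}(\langle A_S\rangle')\ge\Phi_{\eta/2}(\langle A_S\rangle').$$

Let $r'=\langle r_S\rangle'$. Uniformly in $z$, $|\mathbb E_Qr_S(z)-f(z)|\le1/2+o(1)$. By (F1), $\Pr\{|r'(z)-f(z)|>3/4\}\le2e^{-c'K}$. By Markov's inequality, the set of such $z$ has $P$-mass at most $1/n$ with probability $1-o(1)$.

Outside that set, $r'(1-r')\ge|r'-f|/4$. Since $f$ is binary, $P|r'-f|=\langle g\rangle'$. The error is therefore at most
$$Pf+\langle b-\ell\rangle'-\frac\eta8\langle g\rangle'+\frac1n\le\mu-5\tau\gamma+2\Xi+O(1/n).$$
By (A.3) and (A.5), this is at most
$$\alpha-\frac{\lambda\alpha}{10}+\frac{2C'_\delta}{\tau K^2}+O(1/n).$$
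Since $K^2\ge C^2\sqrt{n\log n}$, a large enough $C$ completes the proof. □

The lower bounds use two further lemmas. A *guard* for a fixed set $B$ is a procedure that outputs either the section $B(x)$ or all labels. We call the second outcome *fallback*.

**Lemma A.3.** *For sufficiently large $m$, every set $B$ has the following $m$-label guards.*

*(a) Calibrating $V_B$ is exchangeably valid. If $P(B^c)\le\alpha$, its fallback probability is at most $4/\sqrt{\alpha m}$.*

*(b) For each $a\in[\alpha/2,2/3]$, there is a guard that is i.i.d.-valid at miscoverage level $a$. Its fallback probability is at most $C_\alpha/\sqrt{m\log m}$ if $P(B^c)\le a$, and zero if $P(B^c)=0$.*

*Proof.* (a) The fallback probability is $\mathbb E\min(\hat q,1)$. For $t\in[0,1]$, the event $\hat q>t$ requires at least $\lfloor\alpha(m+1)\rfloor>\alpha m-1$ scores above $t$. Their number has mean at most $\alpha m(1-t)$ and variance at most $\alpha m$. For $t\ge2/\sqrt{\alpha m}$, Chebyshev's inequality gives $\Pr(\hat q>t)\le4/(\alpha mt^2)$. Integrating proves the bound.

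(b) Let $b_i=\Pr\{\mathrm{Bin}(m,a)=i\}$, and let $k$ be the largest integer with $kb_k\ge1$. Stirling's formula gives $k-am\asymp\sqrt{m\log m}$. Fall back when at least $k$ observations lie outside $B$. At $p=P(B^c)$, this has probability $\beta(p)=\Pr\{\mathrm{Bin}(m,p)\ge k\}$.

The ratio $b_{i+1}/b_i=(m-i)a/\{(i+1)(1-a)\}$ is at most $1-c\sqrt{\log m/m}$ for $i\ge k$, and is at least $1/2$ for $i=k$. Maximality of $k$ gives $b_k\le2b_{k+1}<2/k$. Summing the geometric series gives $\beta(a)\le C_\alpha/\sqrt{m\log m}$.

Validity requires $\beta(p)\ge1-a/p$ for $p>a$. The derivative $\beta'$ is the $\mathrm{Beta}(k,m-k+1)$ density. It increases up to $p_*=(k-1)/m$, and $\beta'(a)=kb_k/a\ge1/a$.

- On $[a,p_*]$, we get $\beta(p)\ge(p-a)/a\ge1-a/p$.
- On $[p_*,5a/4]$, the central limit theorem gives $\beta(p)\ge1/4\ge1-a/p$.
- Above $5a/4$, Hoeffding's inequality gives $\beta(p)\ge1-a\ge1-a/p$. □

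**Lemma A.4.** *Every firewall method has $\Pr\{\operatorname{err}(\hat\phi)\le\alpha\}\ge1/e$.*

*Now draw $P$ from a finite prior whose members share $P_X$. Suppose the sample determines a set $\mathcal K\subseteq\mathcal X$ such that the posterior mean of $P(y\mid x)$ is $1/L$ for all $y$ and all $x\notin\mathcal K$. Let $p>0$.*

*(a) If $P_X(\mathcal K)\le1-\alpha-p$ with probability at least $0.9$ and $\delta\le0.1$, every firewall method has $\mathcal R_P^\delta\ge pL/200$ for some $P$ in the prior.*

*(b) If $\mathbb EP_X(\mathcal K)\le1-\alpha-p$, every method with marginal coverage $1-\alpha$ has expected size at least $pL$ for some such $P$.*

*Proof.* If the calibration rank $k$ exceeds $m$, coverage is one. Otherwise, by the quantile coupling, coverage stochastically dominates a $\mathrm{Beta}(k,m+1-k)$ variable. This variable has a log-concave density and mean at least $1-\alpha$. Any variable with a log-concave density exceeds its mean with probability at least $1/e$; this is Grünbaum's inequality (see Lovász and Vempala, 2007).

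Condition on the sample and the method's randomness. The mass covered outside $\mathcal K$ has posterior mean at most $|\hat\phi|/L$. Taking expectations proves (b).

For (a), when $|\hat\phi|<pL/20$, that mass reaches $p$ with conditional probability at most $1/20$. Hence
$$\Pr\{|\hat\phi|\ge pL/20\}\ge1/e-0.1-0.05>0.2.$$
Some $P$ in the prior satisfies the same bound. For it, $\mathcal R_P^\delta\ge(0.2-\delta)pL/20$. □

### A.2 ORACLE INEQUALITY, OPTIMALITY, AND SEPARATION PROOFS

*Proof of Theorem 4.1.* Put $t=\varepsilon/8$. We use five one-sided concentration events, each failing with probability at most $e^{-2mt^2}\le\delta/5$.

First, Hoeffding's inequality for the best feasible set gives $\mathsf M_{D_1}(s_\varepsilon)\le\alpha-7t$. Hence $\hat v\le s_\varepsilon$.

Second, $\mathsf M_D(v)$ and its expectation $\bar{\mathsf M}(v)$ are nonincreasing in $v$. Let $v_0$ be the largest budget with $\bar{\mathsf M}(v_0)>\alpha-6t$, if one exists. McDiarmid's inequality at this single nonrandom budget gives $\mathsf M_{D_1}(v_0)>\alpha-7t$, so $\hat v>v_0$. In either case $\bar{\mathsf M}(\hat v)\le\alpha-6t$.

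Third, McDiarmid's inequality conditional on $D_1$ gives $\mathsf M_{D_2}(\hat v)\le\alpha-5t$.

A variable $\xi\in[0,1]$ with mean $a$ has variance at most $a(1-a)$. Applying $e^x\le1+x+x^2$ to $x=\eta(\xi-a)$ gives $\log\mathbb Ee^{\eta\xi}\le\eta\Phi_\eta(a)$. Take $\xi=\phi_j(Z_i)$ with $j\sim w_i$, and sum over $i$. The logarithms of the normalizing constants telescope, so
$$\sum_i\Phi_\eta\{\phi_{w_i}(Z_i)\}\ge\max_{j:|\phi_j|\le\hat v}\sum_i\phi_j(Z_i)-\frac{\log H}\eta.$$
The average of $1-\Phi_\eta\{\phi_{w_i}(Z_i)\}$ is therefore at most $\alpha-4t$.

Fourth, Azuma's inequality gives $m^{-1}\sum_i\operatorname{err}\{\Phi_\eta(\phi_{w_i})\}\le\alpha-3t$. The soft set of $\Gamma$ is $\Phi_\eta(\phi_{\bar w})$. By concavity of $\Phi_\eta$, its error is at most $\alpha-3t$. Its size is at most $(1+\eta)\hat v$.

Fifth, Hoeffding's inequality shows that $\Gamma$ misses at most $(\alpha-2t)m\le\alpha m-1$ calibration points. Then $\hat q=0$ and the output is $\Gamma$. □

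*Proof of Corollary 4.2.* Draw a pilot sample of size $m_0=\lceil C\{d\log(1/\varepsilon)+\log(2/\delta)\}/\varepsilon\rceil$. For each trace of the class on this sample, keep a member whose size is within $\zeta/4$ of the infimum for that trace. Sauer's lemma gives
$$\log H\le d\log(em_0/d)=O\{d\log(1/\varepsilon)+\log(2/\delta)\}.$$

Fix a feasible $B^*$ of size at most $s_\varepsilon+\zeta/4$, and let $B$ represent its trace. The set $B^*\setminus B$ contains no pilot point. By the $\varepsilon$-net theorem (Blumer et al., 1989), with probability at least $1-\delta/2$ every such difference that avoids the pilot sample has mass at most $\varepsilon/2$. Apply Theorem 4.1 with $\varepsilon/2$ and $\delta/2$. □

*Proof of Theorem 4.3.* Let $j^*$ minimize $\mathcal R_P(A_j)$. This index is nonrandom, so no union bound over candidates is needed. Each subsample has law $P^n$, and hence $\mathbb E|\phi_{j^*}|\le(1+\eta)\mathcal R_P(A_{j^*})$.

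Choose $|D_0|$ by Lemma A.1 or A.2, with failure probability $\delta/2$. Outside that failure event, $\operatorname{err}(\phi_{j^*})\le\alpha-\varepsilon$, where $\varepsilon=c_\alpha\eta/\sqrt n$ in (a) and $\varepsilon=c/\sqrt{n\log n}$ in (b).

Apply Theorem 4.1 conditionally on $D_0$, again with $\delta/2$. On an event of probability at least $1-\delta$, the error is at most $\alpha$ and $|\hat\phi|\le(1+\eta)|\phi_{j^*}|$. Taking expectations on this event proves the risk bound. The number of labels is $|D_0|+3m$, which has the stated order. □

*Proof of Theorem 4.4.* The upper bounds follow from Theorem 4.3 with $(1+\eta)^2\le\Lambda$. For the lower bounds, put $v_n=n^{-1/2}$ in the exchangeable case and $v_n=(n\log n)^{-1/2}$ in the i.i.d. case. Let $m=\lfloor n/2\rfloor$. We give three constructions.

*The term $n$.* Let $X$ be uniform on $[J]$ and $Y=\theta_X$, where $\theta$ is uniform on $[L]^J$. Take $L>1600\Lambda$ constant and $J=\lfloor m/\log(2L/\alpha)\rfloor$.

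The single candidate takes $B$ to be the set of its first $m$ observations and calibrates $V_B$ on the next $m$. Fallback requires at least $\alpha m/2$ misses. By Markov's inequality, its probability is at most $(2/\alpha)e^{-m/J}\le1/L$. The candidate's risk is therefore at most $2$.

With $N\le J/4$ labels, the set $\mathcal K$ of observed inputs has mass at most $1/4$. Lemma A.4 with $p=1/4$ gives risk at least $L/800>2\Lambda$. Hence $N=\Omega(n)$.

*The term $d/v_n$.* Divide $L=Mw$ labels into $M$ blocks of size $w$, and put $p=1/w$. There are three kinds of input:

- an easy input of mass $1-\alpha-2p$, with $Y=1$;
- a noise input of mass $\alpha-p$, with $Y$ uniform;
- $J$ cells of mass $3p/J$ each, with $Y$ uniform on block $\theta_j$ in cell $j$.

The prior on $\theta\in[M]^J$ is uniform. For each route $\pi\in[M]^J$, let $B_\pi$ contain label $1$ on the easy input, nothing on the noise input, and block $\pi_j$ on cell $j$. Then $\operatorname{err}(B_\theta)=\alpha-p$ and $|B_\theta|\le4$.

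The candidates are the $n$-label guards for $B_\pi$ at level $\alpha$. Take $w=\lceil1/(Mv_n)\rceil$, so that $Lv_n\le2$ for large $n$. By Lemma A.3, the best candidate has risk at most a constant $C_1$ depending only on $\alpha$.

Let $\mathcal K$ consist of the easy input and the observed cells. The expected mass of the observed cells is at most $9Np^2/J$, which is at most $p/10$ when $N\le J/(90p)$. Both parts of Lemma A.4 then apply and give risk at least $pL/200=M/200$.

Choose a constant $M>200\Lambda C_1$ and $J=\lfloor d/\log_2M\rfloor$. This gives $N=\Omega(d/v_n)$ when $J\ge1$. When $J=0$, the term $n$ already dominates. These two constructions also prove the claim for all methods with marginal coverage.

*The term $n/\sqrt{v_n}$ in the i.i.d. case.* We use two-share secret sharing (Shamir, 1979). For a large constant $T$, let $J=\lceil n^2/(Tv_n)\rceil$. Let $\mathbb F$ be a finite field with $1/v_n\le|\mathbb F|\le2/v_n$. Let $p_1$ be the probability of a repeat among $m$ uniform draws from $[J]$. Then $p_1=(1+o(1))Tv_n/8$. Put $\alpha'=\alpha+\alpha p_1/2$.

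An input has three independent coordinates: a type, which is hard with probability $\alpha'$ and easy otherwise; a uniform index $i\in[J]$; and a uniform $a\in\mathbb F$. The prior draws $\theta,\rho_1,\dots,\rho_J$ independently and uniformly from $\mathbb F^J$. The label is
$$Y=(\ell,\sigma),\qquad\ell=\theta_i\mathbf 1\{\text{hard}\},\qquad\sigma=\rho_i+a\theta.$$
Thus $L=|\mathbb F|L_0$, where $L_0=|\mathbb F|^J$.

The single candidate inspects its first $m$ observations and applies Lemma A.3(b) to the next $m$.

- If no index repeats, it guards $B=\{\ell=0\}$ at level $\alpha'$.
- Otherwise it takes the first pair with a common index. It sets $\hat\theta=(\sigma-\sigma')/(a-a')$, or $\hat\theta=0$ if $a=a'$. It then guards $B=\{\ell=\hat\theta_i\mathbf 1\{\text{hard}\}\}$ at level $\alpha/2$.

By Maclaurin's inequality, the uniform law minimizes the probability of a repeated index. Under every law, miscoverage is therefore at most $(1-p_1)\alpha'+p_1\alpha/2\le\alpha$. The candidate is i.i.d.-valid.

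Under each law in the prior, the first set has error at most $\alpha'$. The second has error zero unless $a=a'$. The candidate's risk is thus at most
$$L_0+L\{C_\alpha v_n+p_1/|\mathbb F|\}\le C_2L_0,$$
where $C_2$ does not depend on $T$.

Now let $N\le\sqrt J/10$. With probability at least $0.99$, no index repeats among the $N$ observations. In that case the observed $\sigma$'s are independent, uniform, and independent of $\theta$. For an unseen index $i$, the pair $(\theta_i,\rho_i+a\theta)$ is then uniform under the posterior.

Let $\mathcal K$ contain the easy inputs and those with an observed index, and set $\mathcal K=\mathcal X$ if an index repeats. Without a repeat, for large $n$,
$$P_X(\mathcal K)\le1-\alpha'+N/J\le1-\alpha-\alpha p_1/4.$$
Lemma A.4(a) gives risk at least $\alpha p_1L/800\ge\alpha TL_0/8000$. For large $T$ this exceeds $\Lambda C_2L_0$. Hence
$$N>\sqrt J/10\asymp n^{5/4}(\log n)^{1/4}.$$

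Finally, choose $T$ for the ratio $4\Lambda$. Suppose an exchangeably valid $N$-label procedure matched this candidate within $\Lambda$ in expected size. Theorem 4.3(a), with $H=1$ and $\eta=1$, would convert it into a firewall method with $O(N)$ labels and ratio $4\Lambda$. The same lower bound on $N$ follows. □

*Proof of Theorem 4.5.* For the first claim in (b), use the block construction above with $w=\lfloor1/\varepsilon\rfloor$ and $M>800\Lambda$. Then $s_\varepsilon\le4$, and the same argument gives $N=\Omega(d/\varepsilon)$.

For selection, let $\Delta\le1/4$ and $L=\lceil T/\Delta\rceil$, where $T$ is a large constant. There are $d$ cells of mass $\alpha/d$. In cell $j$, the label is $\theta_j\in\{1,2\}$ with probability $1/2+\Delta$ and is $3-\theta_j$ otherwise. A noise input has mass $\alpha/2+7\alpha\Delta/8$ and a uniform label. The remaining mass lies on an easy input with label $1$.

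For $\pi\in\{1,2\}^d$, let $B_\pi$ contain label $\pi_j$ on cell $j$, label $1$ on the easy input, and nothing on the noise input. If $h$ is the fraction of cells with $\pi_j\ne\theta_j$, then
$$\operatorname{err}(B_\pi)=\alpha-\alpha\Delta/8+2\alpha\Delta h.$$

Give $\theta$ the uniform prior, and suppose $N\le c_0d/\Delta^2$. Changing one coordinate of $\theta$ changes the sample law by relative entropy at most $16N\Delta^2/d$. Given the sample, the coordinates are independent. Let $e_j\le1/2$ be the smaller posterior probability for coordinate $j$. For small $c_0$, Pinsker's inequality gives $\mathbb Ee_j\ge0.49$.

By Markov's inequality, $d^{-1}\sum_je_j\ge1/4$ with probability at least $0.96$. On that event, Hoeffding's inequality shows that the selected route has $h\ge1/8$ with conditional probability at least $1-e^{-d/32}$. For $d\ge100$, therefore, $\Pr(h\ge1/8)\ge0.9$.

Write $t=\min(\hat q,1)$. The calibrated set has error $(1-t)\operatorname{err}(B_{\hat\pi})$ and size at least $tL$. If $h\ge1/8$ and this error is at most $\alpha$, then $t\ge\Delta/9$. By the first claim of Lemma A.4, both conditions hold with probability above $0.2$. Hence $\mathcal R_P^\delta\ge T/90$ for some $P$ in the prior.

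For (a), take $\Delta=T/\sqrt n$. Lemma A.3(a) bounds the best candidate's risk by $1+8/\sqrt\alpha$. For (b), take $\Delta=8\varepsilon/\alpha$, so that $s_\varepsilon\le1$. In each case a large enough constant $T$ contradicts the ratio $\Lambda$, and so $N>c_0d/\Delta^2$. □

### A.3 CALIBRATION FIREWALL AND SCOPE OF THE GUARANTEES

*Proof of Proposition 4.6.* Given Steps 1–4, the score is fixed and its seeds are i.i.d. The calibration and test scores are therefore exchangeable. After random tie breaking, the test rank is uniform on $[m+1]$. Coverage is at least $\lceil(m+1)(1-\alpha)\rceil/(m+1)\ge1-\alpha$.

A draw from $\Phi_\eta(\langle A_{j,S}\rangle)$ runs $A_j$ on one random ordered subsample and, with probability $\eta$, on a second. Step 4 makes one such draw and, with probability $\eta$, a second. None of these choices depends on a run's output. If calibration returns all labels, no run is needed. □

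The algorithm uses $P_X$ only through the $H$ numbers $|\phi_j|$. For $\eta\le1/2$, Bernstein's inequality shows that $O\{L\log(2H/\delta)/\eta^2\}$ independent unlabeled inputs estimate all of them within $\eta(|\phi_j|+1)$, except with probability $\delta$. Run Steps 2 and 3 with these estimates. The proof of Theorem 4.1 then gives size at most $(1+C\eta)s_\varepsilon+C\eta$, with total failure probability $2\delta$, and Theorem 4.3 changes in the same way. Proposition 4.6 is unaffected.
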